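# Sharp bounds on the curvature of quadrature surfaces in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner normals of a quadrature surface of a positive measure are known to meet the convex hull $C$ of its support. We first show that, in the plane, the curvature $\kappa$ and the length $d$ of the normal up to $C$ satisfy $-(1+\frac\pi2)\le\kappa d\le1$, and that both constants are optimal. Then, for a measure carried by a segment, we bound the total absolute curvature sharply by the oscillation of the density below the level $2k$, where $k$ is the Bernoulli constant. In particular, the solution is convex and unique if the density is unimodal, or if it is at least $2k$ throughout the segment.

**Keywords:** Quadrature surface, geometric normal property, curvature, double hairpin, maximum principle, conformal mapping.

## 1. Introduction

Fix a constant $k>0$ and a nonzero positive measure $\mu$ on $\mathbb R^2=\mathbb C$ with compact support $K$. Let $C$ be the convex hull of $K$. A solution of the quadrature surface problem $QS(\mu,k)$ is a bounded connected open set $\Omega\supset K$ of class $C^2$ for which

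$$
\begin{cases}-\Delta u=\mu&\text{in }\Omega,\\ u=0&\text{on }\partial\Omega,\\ |\nabla u|=k&\text{on }\partial\Omega\end{cases}
$$

has a solution that is $C^2$ up to $\partial\Omega$. The boundary is then analytic and $u$ extends harmonically across it [12]. We do not assume that $\Omega$ contains $C$, is simply connected, or minimizes an energy. For existence results, see [4].

We write $n$ for the outer unit normal and $\kappa$ for the curvature of $\partial\Omega$, positive for a disc. Using moving planes, Shahgholian [15] proved:

**(S)** For every $p\in\partial\Omega$, the ray $\{p-rn(p):r\ge0\}$ meets $C$.

Hence
$$d(p)=\min\{r\ge0:\ p-rn(p)\in C\}$$
is finite. Property (S) is the basis of Barkatou's *geometric normal property*, which he uses in [1] to study a constant density on $C=[-1,1]\times\{0\}$. There the upper boundary is a graph $y=h(x)$, and (S) reads
$$-1\le x+h(x)h'(x)\le1 .$$
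This condition is of first order. Wherever it is strict, it allows any curvature and any number of oscillations. We therefore ask:

**(Q1)** How strongly can a quadrature surface bend, compared with the length $d$ of its normal?

**(Q2)** When $\mu$ is carried by a segment, how many times can it bend?

Gustafsson and Sakai [2, 3] found the sharp upper bound on the curvature for a different free boundary problem, the obstacle problem. For the Bernoulli condition considered here, the general curvature estimates that we know of [10, 11] have unspecified constants (see Remarks 4.1 and 4.2).

The aim of this article is to answer both questions with optimal constants. We first show that, outside any half-plane containing $C$, the curvature lies between that of a circle and that of the double hairpin of Hauswirth, Hélein and Pacard [8] (Theorem 3.1). We then use the argument principle to show that the problem is variation diminishing. The number of boundary points with slope angle $\theta$ is controlled by the number of times the density crosses the single level $2k\cos\theta$ (Theorem 3.2).

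## 2. Preliminary results

This section collects the tools needed for Theorems 3.1 and 3.2. Replacing $(u,\mu)$ by $(u/k,\mu/k)$, **we take $k=1$ in all proofs.** The first lemma is a known consequence of the moving plane method [4, 15, 16]. We recall the argument.

**Lemma 2.1.** *Let $\Omega$ be a solution, and suppose that $C\subset\{y\le0\}$. Then*
$$\Omega^+:=\Omega\cap\{y>0\}=\{x\in I,\ 0<y<h(x)\},$$
*where $I\subset\mathbb R$ is open and $h$ is positive, analytic, and tends to $0$ at $\partial I$. Moreover,*
$$\{x\in I,\ |y|<h(x)\}\subset\Omega,\qquad u_y<0\ \text{ on }\ \overline\Omega\cap\{y>0\}.$$

*Proof.* By (S), $n_y>0$ on $\partial\Omega\cap\{y>0\}$. This gives the graph, and $u_y=-n_y<0$ on it.

For $\ell>0$, let $R_\ell$ be the reflection in the line $y=\ell$, and put $\Sigma_\ell=\Omega\cap\{y>\ell\}$. As long as $R_\ell\Sigma_\ell\subset\Omega$, the function $v=u\circ R_\ell-u$ is superharmonic and nonnegative in $\Sigma_\ell$. It cannot vanish on a whole component, because $u_y$ would then vanish at the ends of the base of that component. So $v>0$, and Hopf's lemma gives $u_y<0$ on $\Omega\cap\{y=\ell\}$.

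As $\ell$ decreases, the inclusion can be lost only if the line becomes orthogonal to $\partial\Omega$ or the reflected cap becomes internally tangent to it. The first event is excluded by $n_y>0$. The second is excluded by Hopf's lemma for $v$, since $|\nabla u|$ is constant on $\partial\Omega$. Thus the inclusion holds for all $\ell>0$. ∎

On such a graph we put $\theta=\arctan h'$. If $s$ is arc length, increasing with $x$, then
$$n=ie^{i\theta},\qquad\kappa=-\theta_s=-h''\cos^3\theta .$$
The function $w=u_x-iu_y$ is holomorphic off $K$, and
$$\operatorname{Im}w>0\ \text{ in }\Omega^+,\qquad w=-\bar n=\sin\theta+i\cos\theta\ \text{ on the graph}.\tag{2.1}$$

Let $S=\{\zeta=\sigma+it:\ |t|<\pi/2\}$. We shall use the Phragmén–Lindelöf principle: in a horizontal strip, the maximum principle and the Poisson representation hold for functions that are $O(1+|\sigma|)$.

Let $\lambda\ne0$ be a finite positive measure on the real axis. At $\sigma\pm i\pi/2$, the gradient of its Green potential in $S$ has modulus
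$$\rho(\sigma)=\frac1{2\pi}\int\frac{d\lambda(\tau)}{\cosh(\sigma-\tau)}.\tag{2.2}$$
The function $\rho$ is smooth and bounded, and $|\rho'|<\rho$.

**Lemma 2.2.** *Let $\psi$ be holomorphic and without zeros near $\overline S$. Suppose that $|\psi(\sigma\pm i\pi/2)|=\rho(\sigma)$ and $\log|\psi|=O(1+|\sigma|)$. Then*
$$\rho''\le\rho,\qquad|\psi'(\sigma\pm i\pi/2)|\le\rho(\sigma),$$
*and $\psi'$ is bounded in $S$.*

*Proof.* By translation and symmetry, it suffices to prove the two inequalities at $\sigma=0$, on the upper edge. Let $\nu$ be the probability measure proportional to $d\lambda(\tau)/\cosh\tau$. Then
$$\frac{\rho(\sigma)}{\rho(0)}=\int\frac{d\nu(\tau)}{\cosh\sigma-\tanh\tau\,\sinh\sigma},\qquad\frac{\rho'(0)}{\rho(0)}=\int\tanh\tau\,d\nu=:\tanh\gamma .$$
The function $X\mapsto(\cosh\sigma-X\sinh\sigma)^{-1}$ is convex on $[-1,1]$, and its chord is $\cosh\sigma+X\sinh\sigma$. Jensen's inequality and the chord bound give
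$$\frac{\cosh\gamma}{\cosh(\sigma-\gamma)}\le\frac{\rho(\sigma)}{\rho(0)}\le\frac{\cosh(\sigma+\gamma)}{\cosh\gamma}.\tag{2.3}$$
Both are equalities at $\sigma=0$. The right one therefore implies $\rho''(0)\le\rho(0)$.

Put $E(\zeta)=1+\cosh\zeta$. This function has no zeros in $\overline S$, and $|E(\sigma\pm i\pi/2)|=\cosh\sigma$. Applying Phragmén–Lindelöf to the logarithms, we extend (2.3) to
$$\frac{\cosh\gamma}{|E(\zeta-\gamma)|}\le\frac{|\psi(\zeta)|}{\rho(0)}\le\frac{|E(\zeta+\gamma)|}{\cosh\gamma}\qquad\text{in }\overline S,$$
with equalities at $i\pi/2$.

We compare the $t$-derivatives at that point. For holomorphic $f$ we have $\partial_t\log|f|=-\operatorname{Im}(f'/f)$, and
$$\frac{E'}{E}\Big(\pm\gamma+\frac{i\pi}2\Big)=\pm\tanh\gamma+\frac{i}{\cosh\gamma}.$$
Hence $|\operatorname{Im}(\psi'/\psi)|\le1/\cosh\gamma$ at $i\pi/2$. The real part of $\psi'/\psi$ there is $\tanh\gamma$, so $|\psi'/\psi|\le1$.

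Finally, $|\psi|\le\sup\rho$ in $S$. For real $r\ne0$, the quotient $(\psi(\zeta+r)-\psi(\zeta))/r$ is thus bounded and holomorphic, and its modulus on the edges is at most $\sup\rho$. It follows that $|\psi'|\le\sup\rho$ in $S$. ∎

Our examples come from the following construction. For point masses it is of a classical type [5].

**Proposition 2.1.** *Suppose that $\lambda$ has compact support. There is a function $\psi$ as in Lemma 2.2, positive on $\mathbb R$, such that $\varphi(\zeta)=\int_0^\zeta\psi$ maps $S$ conformally onto a solution of $QS(\mu,1)$, where $\mu$ is the image of $\lambda$ under $\varphi$. The slope angle at $\varphi(\sigma+i\pi/2)$ is*
$$\theta(\sigma)=\int_0^{\pi/2}P(\sigma+it)\,dt,\tag{2.4}$$
*where $P$ is the bounded harmonic function in $S$ equal to $\rho'/\rho$ on both edges.*

*Proof.* Let $U$ be the Green potential of $\lambda$ in $S$. Transplant it to the unit disc by $\omega=\tanh(\zeta/2)$. On the unit circle, the modulus of its gradient is positive, analytic, and invariant under conjugation. It therefore equals $|\Phi'|$, where $\Phi$ is holomorphic near the closed disc, $\Phi(0)=0$, and $\Phi'$ has no zeros and is positive on $[-1,1]$.

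Put $\varphi=\Phi\circ\omega$. Then $\psi=\varphi'=\Phi'(\omega)/E$ satisfies the hypotheses of Lemma 2.2. The Poisson representation gives
$$\partial_t\arg\psi=\partial_\sigma\log|\psi|=P .$$
Since $|P|<1$, we obtain (2.4) and $\operatorname{Re}\psi>0$ on $\overline S$. Thus $\operatorname{Re}\varphi$ increases along each edge, and $\operatorname{Im}\varphi$ has the sign of $t$.

Consequently $\Phi$ is injective on the circle, and maps the disc conformally onto a domain with analytic boundary. The function $u=U\circ\varphi^{-1}$ satisfies $-\Delta u=\mu$, and on the boundary $|\nabla u|=\rho/|\psi|=1$. ∎

**Definition 2.1.** Let $\mu$ be carried by the real axis, and let $c>0$. The *number of peaks of $\mu$ at level $c$*, written $m(c)$, is the least number of compact intervals, possibly reduced to points, whose union $A$ satisfies
$$\mu\ge c\,dx\ \text{ on }A,\qquad\mu\le c\,dx\ \text{ on }\mathbb R\setminus A .$$
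If there is no such finite union, we put $m(c)=\infty$.

If $\mu=f\,dx$ and $\{f>c\}$ consists of $N$ intervals, then $m(c)\le N$. For $N$ point masses, $m\equiv N$. Passing to the limit in the endpoints of the intervals shows that $m$ is lower semicontinuous.

**Lemma 2.3.** *Suppose that $m(c)<\infty$, and let $J$ be a compact interval containing $K$ in its interior. There are Lipschitz functions $f_j$, supported in $J$, such that $f_j\,dx\to\mu$ weakly and each $f_j$ takes the value $c$ at most $2m(c)$ times.*

*Proof.* Let $A$ realize $m(c)$, and let $A_j$ be its closed $1/j$-neighbourhood. Define
$$\mu_j=\mu+\big(c\,\mathbf 1_{A_j\setminus A}+\tfrac1j\big)dx\ \text{ on }A_j,\qquad\mu_j=\big(1-\tfrac1j\big)\mu\ \text{ off }A_j .$$
Then $\mu_j\to\mu$ in total variation. Average $\mu_j$ over the cells of a partition of mesh less than $1/j$ whose nodes include the endpoints of $A_j$. The resulting step function is greater than $c$ inside $A_j$ and less than $c$ outside it. Replace each jump by a sufficiently steep linear piece, and take $j$ large. ∎

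## 3. Main results

Two explicit solutions of the Bernoulli condition serve as models. The first is the disc generated by a point mass on the axis. Its upper boundary satisfies
$$hh''=-(1+h'^2).$$
The second is the unbounded *double hairpin* $\{|y|<\frac\pi2+\cosh x\}$ of [8], which is the image of $S$ under $\zeta+\sinh\zeta$. Its upper boundary satisfies
$$hh''=1+h'^2+\frac\pi2\sqrt{1+h'^2}.$$
The answer to (Q1) is that these two models are extremal at every slope.

**Theorem 3.1.** *Let $\Omega$ be a solution of $QS(\mu,k)$.*

1. *In any Cartesian coordinates for which $C\subset\{y\le0\}$, the graph $\partial\Omega\cap\{y>0\}$ satisfies*
$$-(1+h'^2)\ \le\ hh''\ \le\ 1+h'^2+\frac\pi2\sqrt{1+h'^2}.\tag{3.1}$$

2. *At every $p\in\partial\Omega\setminus C$,*
$$-\Big(1+\frac\pi2\Big)\ \le\ \kappa(p)\,d(p)\ \le\ 1.\tag{3.2}$$
*The open disc with centre $p-d(p)n(p)$ and radius $d(p)$ is contained in $\Omega$, and $\Omega$ is a union of discs centred in $C$.*

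3. *Both bounds in (3.1) are optimal for every prescribed value of $h'$, and both constants in (3.2) are optimal. One or two point masses suffice to show this.*

The left inequality in (3.1) says that the foot $x+hh'$ of the normal, which (S) only confines, is a nondecreasing function of $x$.

Now let $\mu$ be carried by the real axis. Lemma 2.1, applied to both half-planes, gives
$$\Omega=\{\alpha<x<\beta,\ |y|<h(x)\},$$
so $u$ is even in $y$. The next theorem answers (Q2). It involves only the levels below $2k$.

**Theorem 3.2.** *Let $\mu$ be carried by the real axis, and let $\Omega$ be a solution of $QS(\mu,k)$.*

1. *For $0<|\theta_0|<\pi/2$, the equation $h'(x)=\tan\theta_0$ has at most $2m(2k\cos\theta_0)-1$ solutions. Consequently,*
$$\int_{\partial\Omega}|\kappa|\,ds\ \le\ 2\pi+8\int_0^{\pi/2}\big(m(2k\cos\theta)-1\big)\,d\theta .\tag{3.3}$$

2. *If $m(c)\le1$ for all $0<c<2k$, then $\kappa>0$ everywhere and $\Omega$ is the only solution. This applies to every unimodal density, symmetric or not, and to every measure satisfying $\mu\ge2k\,dx$ on the segment $C$.*

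3. *For every $N\ge1$ and every $\theta_0$ as above, the bound $2N-1$ is attained by $N$ point masses, and the corresponding bound $(4N-2)\pi$ in (3.3) is approached. For every $c<2k$, some measure with $\mu\ge c\,dx$ on $C$ has a nonconvex solution.*

### 3.1 Proof of Theorem 3.1

The proof rests on two propositions, one for each side of (3.1).

Let $\ell>0$ be a regular value of $h$, and let $(\alpha,\beta)$ be a component of $\{h>\ell\}$. Move the horizontal axis up to the line $y=\ell$. By Lemma 2.1, we obtain a cap
$$D^+=\{\alpha<x<\beta,\ 0<y<h(x)\}$$
with the following properties:

- **(H1)** $h$ is analytic on $[\alpha,\beta]$, vanishes at both ends, and $h'(\alpha)>0>h'(\beta)$.
- **(H2)** $u$ is harmonic near $\overline{D^+}$, and $u_y<0$ on $\overline{D^+}$.
- **(H3)** $u=0$ and $|\nabla u|=1$ on the graph of $h$.

**Proposition 3.1.** *Under (H1)–(H3), we have $\kappa h\le\cos\theta$.*

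*Proof.* Put $\xi=1/w$ and $\eta=-\operatorname{Im}\xi$. The function $\eta$ is harmonic and positive on $\overline{D^+}$. Consider
$$G=\frac\eta y-\eta_y=\operatorname{Re}\xi'-\frac{\operatorname{Im}\xi}{y}.$$
It tends uniformly to $+\infty$ as $y\to0$, and
$$\Delta G=\frac{2\eta}{y^3}-\frac{2\eta_y}{y^2}=\frac{2}{y^2}\,G.\tag{3.4}$$

On the graph, (2.1) gives $\xi=-ie^{i\theta}$. Differentiating along the graph, where $dz/ds=e^{i\theta}$, we find
$$\xi'=-\kappa,\qquad\xi''=-e^{-i\theta}\kappa_s .$$
In particular,
$$G=\frac{\cos\theta}{y}-\kappa\qquad\text{on the graph}.$$

The normal derivative of a holomorphic function $f$ is $nf'$. Hence $\partial_n\xi'=-i\kappa_s$ is purely imaginary, and $\partial_n\operatorname{Im}\xi=-\kappa\cos\theta$. Since $\partial_ny=\cos\theta$, we get
$$\partial_nG=\frac{\kappa\cos\theta}{y}-\frac{\cos^2\theta}{y^2}=-\frac{\cos\theta}{y}\,G.\tag{3.5}$$

If $G$ took a negative value, it would attain a negative minimum in $D^+$ or on the graph. An interior minimum contradicts (3.4). At a minimum on the graph we would have $\partial_nG\le0$, which contradicts (3.5). Thus $G\ge0$. ∎

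**Proposition 3.2.** *Under (H1)–(H3), we have $|\kappa|h\le\cos\theta\,\big(1+\frac\pi2\cos\theta\big)$.*

*Proof.* **Step 1: passage to the strip.** Let $D=\{\alpha<x<\beta,\ |y|<h(x)\}$. Choose a conformal map $\varphi:S\to D$ that is real and increasing on $\mathbb R$. It extends analytically across both edges, and $\psi=\varphi'$ has no zeros on $\overline S$.

By (H1), $D$ has corners of positive opening at $\alpha$ and $\beta$, formed by analytic arcs. At a corner of opening $\pi\delta$ of this kind, the derivative of a Riemann map from the unit disc is comparable in modulus to $|\omega-\omega_0|^{\delta-1}$, where $\omega_0$ is the preimage of the corner [14, Theorem 3.9]. Therefore $\log|\psi|=O(1+|\sigma|)$.

The function $u(x,|y|)$ is the Green potential in $D$ of the finite positive measure $-2u_y(x,0)\,dx$. Its composition with $\varphi$ is the Green potential in $S$ of a finite positive measure $\lambda$ on $\mathbb R$. By (H3),
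$$|\psi(\sigma\pm i\pi/2)|=\rho(\sigma),$$
with $\rho$ given by (2.2). So Lemma 2.2 applies.

We now regard $h$, $\theta$ and $\kappa$ as functions of $\sigma$. Then
$$\psi(\sigma+i\pi/2)=\rho e^{i\theta},\qquad\kappa=-\theta_\sigma/\rho .$$

**Step 2: a bound on the turning rate.** The function $W=w\circ\varphi$ maps $\{0<t\le\pi/2\}$ into the upper half-plane, and $|W|=1$ on $t=\pi/2$. The reflection formula
$$W(\zeta)=1\big/\,\overline{W(\bar\zeta+i\pi)}$$
extends it holomorphically to $\{0<t<\pi\}$. Inversion in the unit circle preserves the upper half-plane, so the extension still has positive imaginary part. The Schwarz–Pick lemma gives
$$\frac{|W'|}{\operatorname{Im}W}\le\frac1{\sin t}.$$
On $t=\pi/2$ we have $W=\sin\theta+i\cos\theta$. Hence
$$\rho|\kappa|=|\theta_\sigma|\le\cos\theta.\tag{3.6}$$

**Step 3: a bound on the height.** Put $Y=\operatorname{Im}\varphi$. In the strip $0\le t\le\pi/2$, consider
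$$Z=\rho(\sigma)\sin t-Y_{\sigma\sigma}=\rho(\sigma)\sin t-\operatorname{Im}\psi' .$$
It vanishes on $t=0$. By Lemma 2.2, it is bounded, it is nonnegative on $t=\pi/2$, and
$$\Delta Z=(\rho''-\rho)\sin t\le0 .$$
Thus $Z\ge0$. Since $Y$ is harmonic, this means that $-Y_{tt}\le\rho\sin t$.

We have $Y=0$ on $t=0$, while $Y=h$ and $Y_t=\rho\cos\theta$ on $t=\pi/2$. Integration by parts gives
$$h-\frac\pi2\rho\cos\theta=-\int_0^{\pi/2}t\,Y_{tt}\,dt\le\rho\int_0^{\pi/2}t\sin t\,dt=\rho .$$
So $h\le\rho\,(1+\frac\pi2\cos\theta)$. Together with (3.6), this proves the proposition. ∎

*Proof of assertion 1.* Substitute $\kappa=-h''\cos^3\theta$ in the two propositions. In the original coordinates, they give (3.1) with $(h-\ell)h''$ in place of $hh''$. Let $\ell\to0$ through regular values.

*Proof of assertion 2.* Let $p\in\partial\Omega\setminus C$ and $0<r<d(p)$. The segment $[p,p-rn]$ is disjoint from $C$. Choose coordinates in which it lies in $\{y>0\}$ and $C$ lies in $\{y<0\}$, and write $p=(x_0,h(x_0))$.

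The normal at $p$ reaches the axis at the abscissa $q=x_0+h(x_0)h'(x_0)$, after a length $R=h(x_0)/\cos\theta>r$. By (3.1),
$$-\frac{1+\pi/2}{r}\le-\frac{1+\pi/2}{R}\le\kappa(p)\le\frac1R\le\frac1r .$$
Letting $r\to d(p)$ gives (3.2).

Let $(\alpha,\beta)$ now be the component of $I$ containing $x_0$. By (3.1), the function $(x-q)^2+h(x)^2$ is convex on this interval. It is stationary at $x_0$, so it is at least $R^2$ on $[\alpha,\beta]$. Since $h$ vanishes at both ends and $|x_0-q|<R$, we have $(q-R,q+R)\subset(\alpha,\beta)$. By Lemma 2.1,
$$B(p-rn,r)\subset B\big((q,0),R\big)\subset\{\alpha<x<\beta,\ |y|<h(x)\}\subset\Omega .$$
Letting $r\to d(p)$ gives the stated disc.

It remains to cover each $z\in\Omega$ by a disc contained in $\Omega$ and centred in $C$. This is trivial if $z\in C$. Otherwise, choose coordinates with $z\in\{y>0\}$ and $C\subset\{y<0\}$. Let $p$ be a point nearest to $z$ on the boundary of the symmetric set $\{x\in I,\ |y|<h(x)\}\subset\Omega$.

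By symmetry, $p$ lies in $\{y\ge0\}$. It therefore belongs to $\partial\Omega$, and it is a point of $\partial\Omega$ nearest to $z$. The segment $[p,z]$ follows the inner normal and misses $C$. Thus $|z-p|<d(p)$, and $z$ belongs to the disc associated with $p$.

*Proof of assertion 3.* A single point mass gives equality on the left of (3.1) and on the right of (3.2).

For the other bounds, apply Proposition 2.1 to $\lambda=\pi\cosh T\,(\delta_T+\delta_{-T})$. We find
$$\rho(\sigma)=\frac{\cosh^2T\,\cosh\sigma}{\cosh^2T+\sinh^2\sigma},\qquad\varphi_T'(\zeta)=\frac{\cosh^2T\,(1+\cosh\zeta)}{(\cosh T+\cosh\zeta)^2}.$$
Indeed, the last function has the required modulus on the edges and the required growth, has no zeros in $\overline S$, and is positive on $\mathbb R$. These properties determine it.

The domain $\varphi_T(S)$ is a solution for two equal masses at $\pm\varphi_T(T)$. As $T\to\infty$, we have $\varphi_T\to\zeta+\sinh\zeta$, with all derivatives, on compact subsets of $\overline S$. Hence $h_T\to\frac\pi2+\cosh x$ locally in $C^2$. The limit takes every slope, has positive second derivative, and gives equality on the right of (3.1). So that bound is approached at each prescribed slope.

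At $x=0$ the normal is vertical and $d=h_T(0)$. There $\kappa d\to-(1+\frac\pi2)$. ∎

### 3.2 Proof of Theorem 3.2

The proof uses the following bound on the number of times the gradient takes a given value.

**Proposition 3.3.** *Let $w_0\in\mathbb C$, with $b=\operatorname{Im}w_0>0$ and $|w_0|\ne1$. The number of zeros of $w-w_0$ in $\Omega^+$ is at most $m(2b)$ if $|w_0|>1$, and at most $m(2b)-1$ if $|w_0|<1$.*

*Proof.* We may suppose that $M=m(2b)$ is finite. Write
$$w(z)=g(z)+\frac1{2\pi}\int\frac{d\mu(\tau)}{\tau-z}.$$
The function $g$ is holomorphic near $\overline\Omega$. It is real on $[\alpha,\beta]$ because $u$ is even in $y$.

Take $f_j$ from Lemma 2.3, with $c=2b$ and $J\subset(\alpha,\beta)$. Define $w_j$ by the same formula, keeping $g$ and replacing $\mu$ by $f_j\,dx$. Then $w_j$ is holomorphic in $\Omega^+$ and continuous on its closure, and
$$\operatorname{Im}w_j=f_j/2\quad\text{on }[\alpha,\beta].$$
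Moreover, $w_j\to w$ uniformly on compact subsets of $\overline{\Omega^+}\setminus J$. In particular, the convergence is uniform on the closed graph of $h$.

The path $w_j|_{[\alpha,\beta]}$ meets the horizontal line through $w_0$ for at most $2M$ values of the parameter. Choose points $a_j\to w_0$ on this line and off this path. The endpoints $w_j(\alpha)$ and $w_j(\beta)$ are real. Joining them by a real segment splits the image of the positively oriented boundary of $\Omega^+$ into two loops.

The first loop contains $w_j([\alpha,\beta])$. Either it misses the horizontal line through $a_j$, or that line cuts it into at most $2M$ arcs. Each arc lies in a closed half-plane bounded by the line, so it contributes at most $\pi$ to the change of argument around $a_j$. The index of this loop is therefore at most $M$.

The second loop converges uniformly to the loop formed by the image of the graph under $w$, followed by the segment from $1$ to $-1$. By (2.1), that image runs from $w(\beta)=-1$ to $w(\alpha)=1$ within the upper unit semicircle. For large $j$, the index of the second loop around $a_j$ is thus $-1$ if $|w_0|<1$, and $0$ if $|w_0|>1$.

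The argument principle gives the stated bounds for $w_j-a_j$. Since $w$ is not constant, Hurwitz's theorem transfers them to $w-w_0$. ∎

*Proof of assertion 1.* Put $w_0=\sin\theta_0+i\cos\theta_0$ and $M=m(2\cos\theta_0)$, and suppose that $M<\infty$. Since $\sin\theta_0\ne0$, for small $\varepsilon>0$ one of the points $w_0\pm\varepsilon$ is inside the unit circle and the other is outside. By Proposition 3.3, they have together at most $2M-1$ preimages in $\Omega^+$.

Let $p$ be a point of the graph where $\theta=\theta_0$. Near $p$,
$$w(z)-w_0=a(z-p)^j+O(|z-p|^{j+1}),\qquad a\ne0,\quad j\ge1 .$$
As $\varepsilon\to0$, the nearby solutions of $w=w_0\pm\varepsilon$ approach $p$ along the $2j$ directions in which $a(z-p)^j$ is real. None of these directions is tangent to the graph. Indeed, $w$ maps the graph into the unit circle, whose tangent at $w_0$ is not horizontal.

The directions come in opposite pairs, so $j$ of them point into $\Omega^+$. Each such point $p$ thus accounts for at least one preimage, and there are at most $2M-1$ of them.

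Finally, the total variation of $\theta$ on the graph is the integral of its counting function. Adding the two halves of $\partial\Omega$, we get
$$\int_{\partial\Omega}|\kappa|\,ds\le4\int_0^{\pi/2}\big(2m(2\cos\theta)-1\big)\,d\theta,$$
which is (3.3).

*Proof of assertion 2.* By Proposition 3.3 and (2.1), $w$ takes no value of modulus less than $1$ in $\Omega^+$. By symmetry and continuity, $|w|\ge1$ in $\Omega\setminus C$.

In this set, $\log|w|$ is harmonic, nonnegative and not constant, and it vanishes on $\partial\Omega$. Hopf's lemma gives
$$\kappa=-\partial_n\log|\nabla u|>0 .$$
So every solution is convex. Shahgholian [15] proved that a convex solution contains every other solution for the same measure. Uniqueness follows.

A unimodal density has intervals as superlevel sets, so $m\le1$. If $\mu\ge2k\,dx$ on $C$, take $A=C$ in Definition 2.1.

*Proof of assertion 3.* Apply Proposition 2.1 to $\lambda=\sum_{j=1}^N\delta_{jT}$. The quotient $\rho'/\rho$ is the mean of the numbers $\tanh(jT-\sigma)$, with weights $1/\cosh(jT-\sigma)$. As $T\to\infty$, it tends uniformly to $\pm1$ on the interval of length $T/4$ centred at $jT\mp T/4$. Since $|\rho'/\rho|<1$ everywhere, (2.4) gives
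$$\theta(jT\mp T/4)\to\pm\pi/2,\qquad j=1,\dots,N .$$
For large $T$, the angle $\theta_0$ is therefore taken at least $2N-1$ times. Together with (3.3), these limits also show that $\int_{\partial\Omega}|\kappa|\,ds\to(4N-2)\pi$.

Now let $c<2$. Choose $\varepsilon\in(0,1)$ with $2(1-\varepsilon)/(1+\varepsilon)\ge c$, and apply Proposition 2.1 to
$$d\lambda=2(1+\varepsilon\cos\tau)\,\mathbf 1_{[-L,L]}\,d\tau .$$
Then $\rho\le1+\varepsilon$, so $0<\psi\le1+\varepsilon$ on $\mathbb R$. The density of $\mu$ at $\varphi(\tau)\in C$ is $2(1+\varepsilon\cos\tau)/\psi(\tau)$, which is at least $c$.

As $L\to\infty$,
$$\rho\to1+\frac{\varepsilon\cos\sigma}{\cosh(\pi/2)}\qquad\text{locally in }C^1 .$$
The operator $\rho'/\rho\mapsto\theta$ in (2.4) multiplies $e^{ij\sigma}$, for $j\neq0$, by $\tanh(\pi j/2)/j\ne0$. By dominated convergence, $\theta$ tends pointwise to a nonconstant periodic function. For large $L$ it is therefore not monotone, and the solution is not convex. ∎

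## 4. Final remarks

**Remark 4.1.** The closest earlier result to Theorem 3.1 is the inner ball theorem of Gustafsson and Sakai [2, 3]. It concerns planar quadrature domains for subharmonic functions, where $\Delta u=1-\mu$ in $\Omega$ and $u=|\nabla u|=0$ on $\partial\Omega$. Two ideas used above come from their work: the reduction to a measure on a line, and the link between inner discs and the convexity of $x^2+h^2$ (see also [6, Section 3]).

Their theorem does not cover the Bernoulli condition, which enters Proposition 3.1 through the Robin identity (3.5). To our knowledge, the inner disc property for quadrature surfaces and the opposite bound with constant $1+\frac\pi2$ are both new.

**Remark 4.2.** Jerison and Kamburov [10] showed that a planar one-phase solution with simply connected positive phase resembles a double hairpin near points of large curvature. Kamburov and Wang [11] proved interior curvature estimates for stable planar solutions.

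In a cap, $-u_y$ is a positive solution of the linearized problem, so $u$ is stable there. Estimates of the type in [11] then bound $|\kappa(p)|\operatorname{dist}(p,C)$ by an unspecified constant. Theorem 3.1 replaces this distance by the larger quantity $d(p)$ and determines the best constant on each side.

**Remark 4.3.** Uniqueness fails for general positive measures, as Henrot [9] showed with two point masses. Onodera [13] proved uniqueness of continuous families of quadrature surfaces under a hypothesis of positive mean curvature. Shahgholian's comparison theorem [15] assumes that one solution is convex. In Theorem 3.2, convexity and uniqueness follow from a condition on $\mu$ alone. The use of sign changes to control oscillation is borrowed from the theory of variation diminishing linear transformations [7].

**Remark 4.4.** Propositions 3.1 and 3.2 use only (H1)–(H3), so they hold in any such cap of a Bernoulli solution, whatever happens below it. Theorem 3.1 also covers the exterior Bernoulli problem around a nonconvex compact set, since a capacitary potential is the Green potential of a positive measure.

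All our proofs use complex analysis. We do not know whether the inner ball property holds for quadrature surfaces in dimension three or more.
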